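\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\code}[1]{\langle #1\rangle}

\title{There is an Accuracy-Size Tradeoff for Decision Trees in Mazes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For constant $d$, every maze with $k$ box obstacles in $\Z^d$ has an optimal policy given by a linear decision tree of depth $O(\log k)$. We ask how many leaves such a tree needs, and how many are saved by giving up a little accuracy. For constant $d\ge3$, optimality costs $\Theta(k^d)$ leaves in the worst case, however finely the maze is discretized. In contrast, once the discretization is fine enough, every maze has a tree with $O((dk/\varepsilon)^2)$ leaves that is within a factor $1+\varepsilon$ of optimal from almost every starting state. No exponent of $k$ below $2$ works in all dimensions, and ``almost every'' cannot in general be replaced by ``every''. The small tree makes the memoryless agent compute its route, with the low-order digits of its own position serving as memory.
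\end{abstract}

\section{Introduction}

Mansour, Moshkovitz and Rudin \cite{MMR} proved that a maze with $k$ obstacles in constant dimension $d$ has an optimal policy represented by a decision tree of depth $O(\log k)$. They concluded that accuracy and interpretability do not conflict in mazes. Depth measures the work needed to explain one decision. Someone who wants to store or inspect the whole policy faces a different quantity, the number of leaves. The tree of \cite{MMR} locates the agent in a grid spanned by the obstacles, so it has on the order of $k^d$ leaves. Are all of them needed? Would they be needed if slightly longer routes were acceptable?

A small loss in accuracy seems unlikely to help. A few obstacles can create a great many corridors, and a policy apparently has to record the way out of each one. This intuition fails when the agent's steps are short compared with the width of the corridors.

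\begin{theorem}[main theorem, informal]
For constant $d\ge3$, an optimal tree for a maze with $k$ obstacles needs $\Theta(k^d)$ leaves in the worst case, at every step size. If the steps are short enough, then in every dimension $d\ge 3$, a tree with $O((dk/\varepsilon)^2)$ leaves is within a factor $1+\varepsilon$ of optimal from almost every starting state.
\end{theorem}

An agent in a wide corridor can shift its position slightly at negligible cost, and linear tests can read the shift. We use such shifts as two registers and a program counter. The agent runs a shortest-path algorithm in these registers, walks some distance in the direction it has computed, and starts again. An exactly optimal agent has no steps to spare. For that agent we construct a maze in which about $k^d$ different hyperplanes must appear in the tree.

\subsection*{Summary of Contribution}
\begin{itemize}
\item \textbf{The price of optimality.} Some mazes require more than $(k/16d)^d$ leaves, even if a relative error of $k^{-3d}$ is allowed. For constant $d\ge3$, the tree of \cite{MMR} therefore has the best possible order of size.
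\item \textbf{Small near-optimal trees.} With polynomially many extra digits of precision per coordinate, $O((dk/\varepsilon)^2)$ leaves suffice. The tree is built in polynomial time, so its coefficients do not conceal a table of all the answers.
\item \textbf{Tightness.} For large constant $d$, merely reaching the goal from almost every state can require $\Omega(k^{2-32/d})$ leaves. Reaching it from every state can require $\Omega(k^{d-2})$ leaves. Both bounds hold at every step size.
\end{itemize}

\subsection*{Related Work}

\paragraph{Policies for mazes.} The closest work is \cite{MMR}. We use its model and a version of its compression to a grid of corners, an idea that goes back to Hanan \cite{Hanan}. The best previous size bound known to us, for optimal or near-optimal trees, is the $O(k^d)$ obtained by counting the leaves of that construction. We know of no earlier lower bound. Shabadi, Fijalkow and Matricon \cite{SFM} bound the size of programmatic policies for a different, planar class of gridworlds.

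\paragraph{Trading value for size.} Several tools search for small tree policies in a given Markov decision process \cite{VV,ACJM,KKMRW}. In particular, Kinsk\'a et al.\ \cite{KKMRW} observe that a small loss of value can shrink a tree considerably. We prove a worst-case gap of this kind for mazes.

\paragraph{Computing by moving.} Asarin, Maler and Pnueli \cite{AMP} simulate Turing machines by three-dimensional flows with piecewise-constant velocity. Simulation by iterated piecewise affine maps is also well known \cite{KCG}, including polynomial-space computation on a single integer \cite{BA}. Section~\ref{sec:gentle} adapts these ideas. Memory kept in the environment is studied in \cite{PMK}, and the computational power of navigation in \cite{Pic}. Our contribution is to fit such a computer into the free space of an arbitrary maze, with quadratically many leaves and almost no added cost.

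\paragraph{Convex partitions.} Our nearly quadratic lower bound is a volume argument, in the tradition of lower bounds for convex decompositions and binary space partitions \cite{Cha,PY}.

\section{Setup and Problem Formulation}

\subsection{Mazes and Their Refinements}

A $(k,d)$-\emph{maze} $\cM$ has state space $\Z^d$ and at most $k$ obstacles, where $k\ge1$. Each obstacle is a product of $d$ finite integer intervals, and obstacles may overlap. A state is \emph{blocked} if it lies in an obstacle and \emph{free} otherwise. One free state $g$ is the goal. The actions are the unit steps $\pm e_1,\dots,\pm e_d$, and a step into an obstacle leaves the agent in place.

A policy $\pi$ maps states to actions. We write $V^\pi(x)$ for the number of steps it takes from $x$ to $g$, and $V^*(x)$ for the minimum over policies. A free state is \emph{solvable} if $V^*(x)<\infty$. The policy is \emph{$\varepsilon$-optimal at} $x$ if $V^\pi(x)\le(1+\varepsilon)V^*(x)$.

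Shorter steps are modeled by subdividing the states. Let $[\,\cdot\,]$ denote coordinatewise rounding to the nearest integer. For odd $N$, the \emph{block} of $z\in\Z^d$ is the cube $\{x\in\Z^d:[x/N]=z\}$. The \emph{refinement} $\cM_N$ has goal $Ng$, and $x$ is blocked in it exactly when $[x/N]$ is blocked in $\cM$. It is again a $(k,d)$-maze, with $\cM_1=\cM$ and $(\cM_m)_P=\cM_{mP}$. The states of a block are solvable exactly when $z$ is, and we then call the block solvable.

\subsection{Tree Policies}

A \emph{tree} is a binary decision tree with a linear inequality at each inner node and an action at each leaf. The points of $\R^d$ that reach a given leaf form a convex set. Our lower bounds allow arbitrary real coefficients. To move a quantity \emph{toward} a target means to take the unit step that brings it closer.

\subsection{Main Theorems}

\begin{theorem}[main theorem, formal]\label{thm:main}
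Let $d\ge3$.
\begin{enumerate}
\item[(a)] For every $(k,d)$-maze $\cM$ and $\varepsilon\in(0,1]$ there is an $N_0$, with $\log N_0$ polynomial in $1/\varepsilon$ and the binary length of $\cM$, such that the following holds. For every power of three $N\ge N_0$, the maze $\cM_N$ has a tree with $O((dk/\varepsilon)^2)$ leaves that is $\varepsilon$-optimal at all but a fraction $N_0/N$ of the states of each solvable block. The tree has integer coefficients and depth $O(d+\log(k/\varepsilon))$. It can be built in time polynomial in $1/\varepsilon$, $\log N$ and the length of $\cM$.
\item[(b)] For every $k\ge8d$ there is a $(k,d)$-maze $\cM$ with the following property for all odd $N$. If a tree for $\cM_N$ is $k^{-3d}$-optimal at some state of each solvable block, then it has more than $(k/16d)^d$ leaves.
\end{enumerate}
\end{theorem}

The constants in (a) are absolute. The next theorem limits how far (a) can be improved.

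\begin{theorem}\label{thm:limits}
In each case below there is a $(k,d)$-maze $\cM$ for which the statement holds for all odd $N$.
\begin{enumerate}
\item[(a)] For constant $d\ge400$ and large $k$: a tree for $\cM_N$ that reaches the goal from some state of each solvable block has $\Omega(k^{2-32/d})$ leaves.
\item[(b)] For $d\ge3$ and $k\ge8d$: a tree for $\cM_N$ that reaches the goal from every solvable state has at least $2^{-d}(k/16d)^{d-2}$ leaves.
\end{enumerate}
\end{theorem}

Thus $2$ is the least exponent of $k$ for which Theorem~\ref{thm:main}(a) holds in all dimensions. For $d\ge5$, part (b) shows that some starting states must be excluded. Its case $N=1$ shows that some refinement is needed as well.

\section{Gentle Start: Computing by Walking}\label{sec:gentle}

\subsection{Iterating a Map}

Consider an empty three-dimensional space with coordinates $(q,v,a)$, and let $F:\Z\to\Z$ be affine on each of a few intervals. We use two layers.
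\begin{itemize}
\item In layer $q=0$, move $v$ toward $F(a)$. If $v=F(a)$, step to layer $1$.
\item In layer $q=1$, move $a$ toward $v$. If $a=v$, step to layer $0$.
\end{itemize}
From $(0,a,a)$ the agent reaches $(0,F(a),F(a))$ in $2|F(a)-a|+2$ steps. So it iterates $F$, and the tree has only $O(1)$ leaves per piece of $F$.

\subsection{Running a Turing Machine}

Take a one-tape machine with alphabet $\{0,1\}$ whose input and computation fit in $S-1$ consecutive tape squares. We may close the tape into a cycle of $S$ squares, one of which always holds $0$. Read the cycle rightward from the head as a binary number $w<2^S-1$, most significant bit first. A head move to the right multiplies $w$ by $2$ modulo $2^S-1$. A move to the left multiplies it by $2^{S-1}$.

Put $K=4^S$ and $\code{p,w}=pK+w$. For $0\le w<K$ we call $p$ the \emph{mode} of this number. Give each machine state its own mode $p$, and set
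\begin{equation}\label{eq:machine}
F\code{p,w}=\begin{cases}
\code{p,\;w-(2^S-1)} & \text{if } w\ge2^S-1,\\
\code{p',\;c\,(w+(b'-b)2^{S-1})} & \text{if } w<2^S-1 \text{ and $p$ is not halting.}
\end{cases}
\end{equation}
Here $b$ is the scanned bit, which is $1$ exactly when $w\ge2^{S-1}$. The machine writes $b'$ and enters state $p'$, and $c$ is $2$ for a right move and $2^{S-1}$ for a left move. The second line performs one machine step, and repeated use of the first line reduces the result modulo $2^S-1$. For a fixed machine, $F$ has $O(1)$ affine pieces regardless of $S$.

\section{Algorithm for Building a Small Near-Optimal Policy}\label{sec:alg}

We now place copies of this computer in the maze. Section~\ref{sec:stations} chooses the places, Section~\ref{sec:planner} gives the program, and Section~\ref{sec:policy} gives the policy. The lemmas are proved in Appendix~\ref{app:analysis}.

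\subsection{Cells, Segments and Stations}\label{sec:stations}

Translate $\cM$ so that $g=0$, and let $D$ be the least positive integer such that all obstacles lie in $(-D,D)^d$. We may assume that $1/\varepsilon$ is an integer. Put $\delta=\varepsilon/10$, and let $m$ be the least power of three with
\begin{equation}\label{eq:m}
m\ge 2(d+1)(2k+1)^d/\delta .
\end{equation}
Write $N=mP$, where $P$ will be large. The agent walks in $\cM_N$ and plans in the coarser maze $\cM_m$. We call the states of $\cM_m$ \emph{cells} and denote its optimal value by $W$. The cell of a state $x$ is $z(x)=[x/P]$. With $R=mD$, all blocked cells lie in $(-R,R)^d$. Let $X$ be the box of states whose cells lie in $[-R,R]^d$.

\begin{lemma}\label{lem:coarse}
If $x$ is solvable and outside the goal's block, then $P\,W(z(x))\le(1+\delta)V^*(x)$.
\end{lemma}

We compress only the first two coordinates. For $i\in\{1,2\}$, cut the integer interval $[-R,R]$ at both ends of the $i$th side of each obstacle of $\cM_m$, and on both sides of $0$. This gives at most $2k+3$ \emph{bands}. Changing $z_i$ within a band does not affect whether $z$ is free.

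Split each band $[\alpha,\beta]$ into $O(1/\delta)$ intervals of diameter at most $\delta(\beta-\alpha)$, with $\{\alpha\}$ and $\{\beta\}$ among them. We call these intervals \emph{segments}. The \emph{station} of a segment is its point nearest to $0$. Each of the two coordinates has $O(k/\varepsilon)$ stations. For a cell $z\in[-R,R]^d$, let $\hat z$ be obtained by replacing $z_1$ and $z_2$ with the stations of their segments.

Let $G$ be the graph on the free cells $z\in[-R,R]^d$ with $z=\hat z$. Two vertices are adjacent if they differ in a single coordinate $j$, where their values are consecutive stations (for $j\le2$) or consecutive integers (for $j\ge3$). The length of the edge is the difference of these values. Every cell along an edge is free, because consecutive stations are either consecutive integers or lie in one band.

\begin{lemma}\label{lem:graph}
Every solvable cell $z\in[-R,R]^d$ satisfies $\|z-\hat z\|_1+\dist_G(\hat z,0)\le(1+2\delta)^2W(z)$.
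\end{lemma}

\subsection{The Planner}\label{sec:planner}

Let $\omega$ be a binary word listing $d$, $R$, the obstacles of $\cM_m$ and the stations. Consider the following task. The input is $\omega$ followed by $z_1+R,\dots,z_d+R$, written in $\ell=\lceil\log_2(2R+1)\rceil$ bits each, where $z\ne0$ is a vertex connected to $0$ in $G$. The output is the direction $\sigma e_j$, with $\sigma=\pm1$, of the first edge of a shortest path from $z$ to $0$.

Whether $\dist_G(z,0)\le t$ can be decided in nondeterministic polynomial space by guessing one edge at a time. By Savitch's theorem $\mathrm{NPSPACE}=\mathrm{PSPACE}$ \cite{Sav}, one fixed deterministic machine solves the task in polynomial space. We take it to have one tape and alphabet $\{0,1\}$. No blank symbol is needed: $\omega$ is written in a block code with end markers and determines how many bits follow, so the machine can move those bits into its workspace one at a time. It halts with the answer in the $\lceil\log_2 2d\rceil$ squares starting at the head. Let $S-1$ be a polynomial bound on its space, including the input, and let $S_0$ be the input length.

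We use modes $1,\dots,d+1$ for loading the input, then one mode per machine state, then \emph{travel modes} $\tau_2,\dots,\tau_d$. All numbers with these modes lie in $[K,H)$ for some $H=O(dK)$. Note that $2R<K$. The computation starts from $c_0=\code{1,\omega}$, with $\omega$ read as a number. Given the current cell $z$, extend \eqref{eq:machine} by
\begin{align*}
F\code{j,w}&=\code{j+1,\;2^\ell w+z_j+R}\qquad(1\le j\le d),\\
F\code{d+1,w}&=\code{\text{initial state},\;2^{S-S_0}w}.
\end{align*}
If $p$ is halting and $w<2^S-1$, the leading bits of $w$ name a direction $\sigma e_j$, and we set
\[
F\code{p,w}=\begin{cases}
-1&\text{for }-e_1,\\
-2&\text{for }+e_1,\\
\code{\tau_j,\;R+t}&\text{for }\sigma e_j\text{ with }j\ge2.
\end{cases}
\]
Here $t$ is the station next to $\hat z_2$ in direction $\sigma$ if $j=2$, and $t=z_j+\sigma$ if $j\ge3$. Put $F=0$ wherever it is still undefined.

Once the segments of $z_1$ and $z_2$ are fixed, $F$ has $O(d)$ pieces. On each piece, $F(a)$ is $\alpha a+\beta$ or $\alpha a+\beta+z_j$, with integer constants $\alpha,\beta$.

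\subsection{The Algorithm}\label{sec:policy}

For $x\in X$ with cell $z$, let $\lambda=\hat z_1$ and $\mu=\hat z_2$, and define
\[
q=x_1-P\lambda-z_3,\qquad v=x_2-P\mu,\qquad a=x_3-Pz_3 .
\]
Inside a cell these quantities move with $x_1$, $x_2$ and $x_3$ respectively. The term $z_3$ in $q$ is what keeps the tree quadratic. It lets the tree read $z_3$ from $x_1$, so the third coordinate needs no search among stations.

\paragraph{The policy.} Apply the first rule that matches.
\begin{enumerate}
\item \emph{Outside.} If $x\notin X$, move the first out-of-range coordinate toward $0$.
\item \emph{Finish.} If $x$ is in the goal's block, move the first nonzero coordinate toward $0$.
\item \emph{Exit lanes.} Take $-e_1$ if $v=-1$ and either $q\le-2$, or $q\le1$ and $a=-1$.\\
Take $+e_1$ if $v=-2$ and either $q\ge3$, or $q\ge1$ and $a=-2$.
\item \emph{Approach.} Take $+e_1$ if $q\le-2$, and $-e_1$ if $q\ge3$.
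\item \emph{Reset} ($q\in\{-1,2\}$). If $a\ne c_0$, move $a$ toward $c_0$. Otherwise, if $v\ne c_0$, move $v$ toward $c_0$. Otherwise move $q$ toward $0$.
\item \emph{Layer $q=0$.} If $a<0$, take $-e_1$.\\
If $a$ has mode $\tau_2$, say $a=\code{\tau_2,R+t}$, move $x_2$ toward $Pt$, or take $-e_1$ if $x_2=Pt$.\\
Otherwise move $v$ toward $F(a)$, or take $+e_1$ if $v=F(a)$.
\item \emph{Layer $q=1$.} If $v$ has mode $\tau_j$ with $j\ge3$, say $v=\code{\tau_j,R+t}$, move $x_j$ toward $Pt$, or take $+e_1$ if $x_j=Pt$.\\
Otherwise move $a$ toward $v$, or take $-e_1$ if $a=v$.
\end{enumerate}

\begin{lemma}\label{lem:size}
The policy is a tree with $O((dk/\varepsilon)^2)$ leaves and depth $O(d+\log(k/\varepsilon))$. Its coefficients are integers, and it can be built in polynomial time.
\end{lemma}

\paragraph{Analysis.} Assume $P\ge P_0=CH^2/\delta$, where $C$ is a large absolute constant. In particular $P>2H+8>2R+8$. A free state of $X$ is \emph{inbound} if
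\[
q\le-1\text{ and }v\ne-1,\qquad\text{or}\qquad q\ge2\text{ and }v\ne-2.
\]
The agent is \emph{ready at} a vertex $z$ of $G$ if its cell is $z$, $q=0$ and $a=v=c_0$. The next two lemmas describe the policy with Rule 2 switched off.

\begin{lemma}\label{lem:in}
From an inbound state with cell $z$, the agent becomes ready at $\hat z$. On the way it moves only $x_1,x_2,x_3$, each monotonically.
\end{lemma}

\begin{lemma}\label{lem:round}
Suppose the agent is ready at a vertex $z\ne0$ connected to $0$. Then it becomes ready at the next vertex $z'$ of a shortest path in $G$ within $(1+\delta)P\|z-z'\|_1$ steps. The first move along each coordinate $j\ge4$ may take $P/2$ additional steps.
\end{lemma}

Almost every free state of $X$ is inbound. From such a state the agent follows a shortest path in $G$, which is nearly optimal by Lemmas~\ref{lem:coarse} and~\ref{lem:graph}. The time spent computing does not grow with $P$, so it is small compared with the time spent traveling.

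Building the tree does not involve solving the maze. Indeed, solvability is PSPACE-hard when $d$ is part of the input: a clause forbids a box in $\{0,1\}^d$, and connectivity between two solutions of a CNF formula is PSPACE-complete \cite{GKMP}. That work is done by the agent along its trajectory.

\section{Mazes That Need Large Trees}

We outline the three constructions here. The proofs are in Appendices~\ref{app:exact} and~\ref{app:reach}.

\paragraph{Accurate policies.} The maze for Theorem~\ref{thm:main}(b) is an empty room with two exits. Gratings behind each exit make its cost a sum of one-variable functions, all but one of them a sawtooth. In about $k^d$ parts of the room the two costs cross with opposite gradients. No action is good on both sides of such a crossing, so the tree must place a hyperplane along it. The crossings lie on distinct parallel hyperplanes, and no test can serve two of them.

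\paragraph{Reaching the goal from most states.} The maze for Theorem~\ref{thm:limits}(a) contains thin dead-end tubes along all $d$ axes. They are arranged so that some leaf of any small tree contains full cross-sections of two tubes with opposite exits.

\paragraph{Reaching the goal from all states.} An agent that may start anywhere cannot trust what its position appears to record. For Theorem~\ref{thm:limits}(b) we build a wall with about $k^{d-2}$ necessary holes. A leaf that sends the agent through too many of them also sends some state into the wall.

\section{Conclusion and Open Problems}

When trees are measured by their leaves, mazes exhibit a large tradeoff. The exponent of $k$ is $d$ for optimal policies, and at most $2$ for near-optimal policies at fine resolution. All our results also hold under the uniform noise of \cite{MMR}, since staying in place with a fixed probability below one multiplies all expected costs by the same factor.

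Our small tree would not help a person understand the route. The result therefore also shows that few leaves and small depth do not by themselves make a policy with linear tests interpretable.

Several questions remain. We do not know the exact exponent for near-optimal trees in any fixed dimension $d\ge3$, or the right dependence on $\varepsilon$. Our $N_0$ has polynomially many digits but is exponentially large, and a much coarser refinement might suffice. Finally, the registers do not survive random sideways slips, and it is open whether some comparably small tree does.

\appendix

\section{Analysis}\label{app:analysis}

\begin{proof}[Proof of Lemma~\ref{lem:coarse}]
The hyperplanes bounding the obstacles cut the state space into at most $(2k+1)^d$ boxes, some unbounded. Each box is a union of cells and is entirely free or entirely blocked. On a shortest path from $x$, mark $x$ and the last state in the box of $x$. Then mark the next state and the last state in its box, and continue in this way to the goal. No box is used twice.

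The cells of two marks $y,y'$ in one box are joined in $\cM_m$ by a path of length $\|z(y)-z(y')\|_1\le\|y-y'\|_1/P+d$. Passing to the next box costs one more step. Hence, by \eqref{eq:m},
\[
P\,W(z(x))\le V^*(x)+(d+1)(2k+1)^dP\le V^*(x)+\delta N/2 .
\]
Outside the goal's block we have $V^*(x)>N/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
Let $z'$ be $z$ with $z_1$ replaced by its station $\lambda$. We first show that
\begin{equation}\label{eq:snap}
|z_1-\lambda|+W(z')\le(1+2\delta)W(z).
\end{equation}
This is trivial if $z_1=0$. By symmetry assume that the band of $z_1$ is $[\alpha,\beta]$ with $1\le\alpha\le\lambda\le z_1$. Take a shortest path from $z$.

If its first coordinate ever exceeds $\beta$, then $W(z)\ge\beta$, so $z_1-\lambda\le\delta W(z)$. Together with $W(z')\le W(z)+z_1-\lambda$, this gives \eqref{eq:snap}. Otherwise replace the first coordinate $t$ by $\min(t,\lambda)$ all along the path. This preserves bands and removes at least $z_1-\lambda$ steps, so \eqref{eq:snap} holds again. Repeating the argument for the second coordinate gives $\|z-\hat z\|_1+W(\hat z)\le(1+2\delta)^2W(z)$.

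It remains to show that $\dist_G(\hat z,0)\le W(\hat z)$. The boundary of $[-R,R]^d$ is free, so by projecting onto this box we obtain a shortest path from $\hat z$ that stays inside it. For each pair of consecutive stations $\lambda<\lambda'$, in each of the first two coordinates, choose one of the $\lambda'-\lambda$ unit steps between them uniformly at random. Round the values before that step to $\lambda$ and those after it to $\lambda'$. Bands are preserved, so the path becomes a walk in $G$. Each original step contributes expected length $1$, and some outcome has length at most $W(\hat z)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
Rule 1 is a chain of $2d$ tests. Membership in the goal's block takes $2d$ further tests, and Rule 2 then needs $O(d)$ leaves. Each of the $2d$ failing branches receives a copy of the tree for Rules 3--7.

That tree finds the segments of $z_1$ and $z_2$ by binary search on $x_1$ and $x_2$, with $O(k^2/\varepsilon^2)$ outcomes. Now $\lambda$ and $\mu$ are constants and $v$ is affine in $x$. For every integer $t$,
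\begin{equation}\label{eq:read}
z_j\ge t\iff 2x_j>P(2t-1).
\end{equation}
The right side remains a linear test when $t$ is an affine function of $x$ with integer coefficients. In particular, $q\le c$ is a linear test, since it says $z_3\ge x_1-P\lambda-c$. Five such tests determine whether $q\le-2$, whether $q\ge3$, and otherwise the value of $q$.

In the first two cases the rules depend only on $v$. In the remaining cases $z_3=x_1-P\lambda-q$ is affine in $x$, and so is $a$. We find the piece of $F$, or the relevant mode, with $O(d)$ tests. Comparing $v$ with $F(a)$ takes two linear tests by \eqref{eq:read}, and the other comparisons are plainly linear. Each outcome of the binary search thus needs $O(d)$ leaves, which gives the size and depth bounds. All coefficients are explicit integers with $O(S+\log N)$ bits.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:in}]
Rule 4 moves $x_1$ until $q\in\{-1,2\}$. Since $|z_3|\le R$, we then have $z_1=\lambda$. Rule 5 next sets $a=c_0$, without changing $z_3$, and then sets $v=c_0$.

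Rule 3 does not interfere. Before $v$ starts to move, it is excluded by the definition of an inbound state. Afterwards it is excluded because $-1\le q\le2$ and $a=c_0>0$. Finally the agent steps from $q=-1$ to $q=0$, or from $q=2$ to $q=1$ and then, by Rule 7, to $q=0$. Throughout, $z_1$ and $z_2$ stay in their segments and the other cell coordinates are fixed, so all visited states are free.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Rules 6 and 7 iterate $F$ from $c_0$, as in Section~\ref{sec:gentle}. The loading modes produce the planner's input for $z$, and \eqref{eq:machine} runs the planner. Until the answer is read, $a$ and $v$ stay in $[K,H)$. Hence the cell does not change and Rule 3 does not apply. The iteration terminates, so its values are distinct and it takes $O(H^2)$ steps.

Let $\sigma e_j$ be the answer. We show that the agent reaches an inbound state from which Lemma~\ref{lem:in} leads to $z'$.

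\emph{Case $j=1$.} In layer $0$, the register $v$ descends to $-1$ if $\sigma=-1$, and to $-2$ if $\sigma=1$. In layer $1$, the register $a$ descends to the same value. Rule 3 first applies when $a=v$, and it then carries the agent into the neighboring segment. There $x_1$ is at distance at least $(P-1)/2>R+3$ from the new value of $P\lambda$. So $q\ge3$ and $v=-1$ after a move to the left, and $q\le-3$ and $v=-2$ after a move to the right. Both states are inbound.

\emph{Case $j=2$.} The iteration puts $\code{\tau_2,R+z'_2}$ in $a$ and returns to layer $0$. Rule 6 moves $x_2$ to $Pz_2'$. This changes neither $q$ nor $a$, and $a>0$ excludes Rule 3. The agent then steps to $q=-1$ with $v=0$, which is inbound.

\emph{Case $j=3$.} The agent enters layer $1$ with $v=\code{\tau_3,R+z_3'}>0$, which excludes Rule 3. Rule 7 moves $x_3$ until $z_3$ changes. If $\sigma=-1$, then $q$ becomes $2$ and the state is inbound. If $\sigma=1$, then $q$ becomes $0$ and $a=-(P-1)/2$. Rule 6 steps to $q=-1$, which is inbound.

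\emph{Case $j\ge4$.} The agent enters layer $1$ with $v=\code{\tau_j,R+z_j'}>0$. Rule 7 moves $x_j$ to $Pz_j'$, leaving $q,v,a$ unchanged. It then steps to $q=2$, which is inbound.

In every case the visited cells lie along the edge $zz'$, so they are free. Up to the next ready state, and apart from $O(H^2)$ steps, the agent makes one monotone run along coordinate $j$. Both ends of the run are within $H$ of the corresponding cell centers $Pz_j$ and $Pz_j'$. The only exception is the first run in a coordinate $j\ge4$, which may start up to $P/2$ from the center. The choice of $P_0$ makes the $O(H^2)$ overhead at most $\delta P\le\delta P\|z-z'\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $N_0=mP_0$, whose logarithm is polynomial. Lemma~\ref{lem:size} gives the size, depth and construction time.

Call $x$ \emph{exceptional} if $\dist(x_1,P\Z)\le R+1$ or $\dist(x_2,P\Z)\le2$. Such states form at most a fraction $(2R+8)/P\le N_0/N$ of each block. Every other free state of $X$ has $|q|\ge2$ and $|v|\ge3$, and is therefore inbound.

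Let $x$ be solvable and not exceptional. If it is in the goal's block, Rule 2 is optimal. Suppose next that $x\in X$ is outside that block, and let $z=z(x)$. Switch off Rule 2. By Lemma~\ref{lem:in}, the agent becomes ready at $\hat z$ within $P\|z-\hat z\|_1+3P$ steps. By Lemma~\ref{lem:round}, it then follows a shortest path in $G$ to the cell $0$, where its distance from the goal is at most $dP/2$. Switching Rule 2 on replaces the last part of this route by a shortest path. Thus
\begin{align*}
V^\pi(x)&\le(1+\delta)P\bigl(\|z-\hat z\|_1+\dist_G(\hat z,0)\bigr)+(d+2)P\\
&\le\bigl((1+\delta)^2(1+2\delta)^2+\delta\bigr)V^*(x)\;\le\;(1+10\delta)V^*(x).
\end{align*}
The second line uses Lemmas~\ref{lem:coarse} and~\ref{lem:graph}, the bound $(d+2)P\le\delta N/2$ from \eqref{eq:m}, and $\delta\le1/10$.

Finally let $x\notin X$. Rule 1 leads through free states to the projection $\bar x$ of $x$ onto $X$, in $\|x-\bar x\|_1$ steps. Projecting a shortest path from $x$ removes at least that many steps, so $V^*(x)=\|x-\bar x\|_1+V^*(\bar x)$. Each changed coordinate is at distance $(P-1)/2$ from $P\Z$. Hence $\bar x$ is not exceptional, and the previous case applies to it.
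\end{proof}

\section{The Lower Bound for Accurate Policies}\label{app:exact}

This section proves Theorem~\ref{thm:main}(b). Let $n=2^r$ be the largest power of two with $8dn\le k$, so that $n>k/16d$. Put
\[
h=2(d-1)(r+1),\qquad \eta=h+2d+2,\qquad u_1=(8n)^{2d}\eta,\qquad u_{i+1}=8n\,u_i .
\]

\paragraph{The maze.} The \emph{room} is $Q=\prod_i[0,2nu_i]$. Extend its first two sides down to $-h-1$, and seal the resulting box with $2d$ obstacles. Inside the box, block the part where both $y_1$ and $y_2$ lie in $[-h,-1]$. \emph{Shaft 1} is the part with $y_1\in[-h,-1]$ and $y_2\ge0$. \emph{Shaft 2} is defined with the two coordinates exchanged. The layers $y_1=-h-1$ and $y_2=-h-1$ are free, and the goal is
\[
g=\bigl(-h-1,\,-h-1,\,(n-\tfrac12)u_3,\dots,(n-\tfrac12)u_d\bigr).
\]

For $0\le l\le r$, let $T^i_l$ be the set of odd multiples of $2^lu_i$ in $(0,2nu_i)$. Then $T^i_r=\{nu_i\}$. For $l<r$, every point of $T^i_l$ is at distance exactly $2^lu_i$ from $T^i_{l+1}$, and these distances sum to $(n-1)u_i$.

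A \emph{grating} $(i,T)$ blocks one level of a shaft except where $y_i\in T$. It uses at most $|T|+1$ obstacles. Each shaft has $h/2$ gratings, at levels $-1,-3,\dots,-h+1$. Starting from the room, shaft 1 has the gratings $(i,T^i_0),\dots,(i,T^i_r)$ for each $i\ne1$ in turn. Shaft 2 has the same sequence for $i=1$, followed by the shifted sequence $(i,T^i_l-u_i)$ for each $i\ge3$. The total number of obstacles is at most $6(d-1)n+2d+1\le k$.

With $C_0=2(h+1)+\sum_{i\ge3}(n-\frac12)u_i$, define on $Q$
\begin{align*}
f_1(y)&=C_0+y_1+(2n-1)u_2+\dist(y_2,T_0^2)+\sum_{i\ge3}\dist(y_i,T^i_0),\\
f_2(y)&=C_0+y_2+(2n-1)u_1+\dist(y_1,T^1_0)+\sum_{i\ge3}\dist(y_i,T^i_0-u_i),
\end{align*}
and let $f=\min(f_1,f_2)$. Note that
\begin{equation}\label{eq:fmax}
f\le 2(h+1)+2n\sum_i u_i<8nu_d=(8n)^{3d}\eta\le k^{3d}\eta .
\end{equation}

\begin{claim}\label{clm:value}
In $\cM_N$, if $y=x/N\in Q$, then $f(y)-h\le V^*(x)/N\le f(y)$.
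\end{claim}
\begin{proof}
Walk down shaft $j$, moving to the center of a nearest slit before each grating, and then walk to the goal in the free outer layer. This costs $Nf_j(y)$.

Conversely, after its last visit to the room, any path to the goal crosses all gratings of one shaft $j$ in order. At a grating $(i,T)$, the value $x_i/N$ is within $1/2$ of $T$. Summing the movement that this forces in each coordinate gives $f_j(y)$, less at most $1$ per grating.
\end{proof}

\paragraph{The crossings.} For $c\in\{0,\dots,n-1\}^d$, let $Q_c$ be the box of points $y_i=2c_iu_i+t_i$ with $0\le t_i\le u_i$. There $\dist(y_i,T_0^i)=u_i-t_i$ and $\dist(y_i,T_0^i-u_i)=t_i$. So on $Q_c$ the function $f_1$ has gradient $\sigma=(1,-1,\dots,-1)$, the function $f_2$ has gradient $-\sigma$, and
\[
\frac{f_1-f_2}{2}=\sigma\cdot t+(n-c_2)u_2-(n-c_1)u_1+\frac12\sum_{i\ge3}u_i=\sigma\cdot y-\theta_c ,
\]
where $\theta_c=c_1u_1-c_2u_2-2\sum_{i\ge3}c_iu_i+\text{const}$. If $c\ne c'$, then
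\begin{equation}\label{eq:gap}
|\theta_c-\theta_{c'}|\ge u_1 .
\end{equation}
Indeed, the largest index $i$ at which they differ contributes at least $u_i$, and the smaller indices, if any, contribute at most $2u_i/7$ in total.

Set $t_i=u_i/2$ for $i\ne3$ and solve $f_1=f_2$ for $t_3$. The solution satisfies $|t_3-u_3/2|\le nu_2=u_3/8$. The resulting point $p_c$ is therefore at distance at least $u_1/2$ from the boundary of $Q_c$. With $\rho=u_1/(4d)$, define the \emph{patch}
\[
\Pi_c=\bigl\{p_c+(s_2+\dots+s_d,\,s_2,\dots,s_d):|s_i|\le\rho\bigr\}.
\]
For each $p\in\Pi_c$ we have $\sigma\cdot p=\theta_c$. The cube $\|y-p\|_\infty\le\eta$ lies in $Q_c$, and on this cube
\begin{equation}\label{eq:ridge}
f(y)=f(p)-|\sigma\cdot(y-p)| .
\end{equation}

Fix a tree as in the theorem. Write each nonconstant test as a sign test of $\phi(y)=w\cdot y-\theta$, where $y=x/N$ and $\|w\|_1=1$.

\begin{claim}\label{clm:near}
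For every $p\in\Pi_c$, some test has $|\phi(p)|\le\eta$.
\end{claim}
\begin{proof}
Otherwise the tree takes a single action $e$ on the whole cube $\|y-p\|_\infty\le\eta$. Take a lattice point nearest to $p-(\eta-1)e$, and let $x$ be any state of its block. Then $x/N$ is within $1$ of $p-(\eta-1)e$ in each coordinate. The agent takes the action $e$ for $(\eta-1)N$ steps and arrives at a state $x'$ with $\|x'/N-p\|_\infty\le1$. Since $|\sigma\cdot e|=1$, Claim~\ref{clm:value} and \eqref{eq:ridge} give
\[
V^*(x)/N\le f(p)-(\eta-1)+d,\qquad V^\pi(x)/N\ge(\eta-1)+f(p)-d-h .
\]
So $V^\pi(x)-V^*(x)\ge N\eta$, which exceeds $k^{-3d}V^*(x)$ by \eqref{eq:fmax}. This holds at every state of a solvable block, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Suppose the tree has fewer than $n^d$ tests. By Claim~\ref{clm:near}, we can assign to each patch a test with $|\phi|\le\eta$ on at least a fraction $n^{-d}$ of it. Two patches $\Pi_c$ and $\Pi_{c'}$ receive the same test.

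On a patch, $\phi$ has slope $w_1+w_i$ in the parameter $s_i$. By Fubini's theorem, $|w_1+w_i|\le\eta n^d/\rho$ for each $i\ge2$. Therefore
\[
\|w-w_1\sigma\|_1\le\frac{4d^2n^d}{(8n)^{2d}}\le\frac12,
\]
which forces $|w_1|\ge1/(2d)$. Choose $p\in\Pi_c$ and $p'\in\Pi_{c'}$ at which $|\phi|\le\eta$. Both lie in $Q$, so $\|p-p'\|_\infty\le2nu_d=(8n)^du_1/4$. By \eqref{eq:gap},
\[
2\eta\ge|w\cdot(p-p')|\ge\frac{u_1}{2d}-\frac{d^2}{8^d}\,u_1\ge\frac{u_1}{4d}.
\]
This contradicts $u_1=(8n)^{2d}\eta$. Hence the tree has at least $n^d>(k/16d)^d$ tests, and it has more leaves than tests.
\end{proof}

\section{Lower Bounds for Reaching the Goal}\label{app:reach}

\subsection{Proof of Theorem~\ref{thm:limits}(a)}

Constants in this proof may depend on $d$. Let $s=\lceil(d-2)/8\rceil$. Choose sets $J_i\subseteq\{1,\dots,d\}\setminus\{i\}$ such that
\begin{equation}\label{eq:design}
|J_i\setminus(J_j\cup\{j\})|\ge s\qquad\text{for all }i\ne j .
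\end{equation}
For independent uniformly random sets, the left side is binomial with parameters $d-2$ and $1/4$. By the Chernoff bound, the probability that some pair fails is at most $d^2e^{-(d-2)/32}$. This is below $1$ for $d\ge400$, so such sets exist.

\paragraph{The maze.} For a large integer $b$, put $B=b^{s-2}$ and $n=2b^s$. Divide $[0,n)$ into $2b^2$ \emph{stripes} $[tB,(t+1)B)$, called even or odd according to $t$. We describe a state $z$ of $\cM$ by its \emph{position} $y=z/n$, and a state $x$ of $\cM_N$ by $y=x/(nN)$.

A position $y\in[0,n]^d$ of $\cM$ is blocked if, for some $i$ and some $l\in J_i$, the value $y_i$ is not an integer and $y_l$ lies in an odd stripe. This takes at most $d^2nb^2$ obstacles.

We also add caps. For each $j$, let $j^+$ be the cyclically next index. Among positions whose coordinates other than $j$ lie in $[0,n]$, block those with $y_j=-1/n$ and $y_{j^+}$ an even integer. Also block those with $y_j=n+1/n$ and $y_{j^+}$ an odd integer. The goal is at position $(-1,\dots,-1)$.

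There are $O(b^{s+2})$ obstacles, so we can take $b=\Theta(k^{1/(s+2)})$. We show that the tree has $\Omega(n^2)$ leaves. This suffices, because $n^2=\Omega(k^{2s/(s+2)})$ and $2s/(s+2)\ge2-32/d$.

\paragraph{Tubes.} A \emph{tube along $j$} is obtained by letting $y_j$ range over $[0,n]$ and fixing the other coordinates at integers in $(0,n)$, subject to two conditions:
\begin{itemize}
\item $y_l$ lies in an even stripe for all $l\in J_j$;
\item for each $i\ne j$, some $l\in J_i\setminus\{j\}$ has $y_l$ in an odd stripe.
\end{itemize}
The first condition makes the tube free, and the second blocks all its sideways neighbors. One end is capped, and the other opens to the outside and hence to the goal. The exit direction is $+e_j$ if $y_{j^+}$ is even and $-e_j$ if it is odd.

The policy succeeds from some state in the block at the capped end. Hence every block of the tube contains a state at which the policy takes the exit direction. We obtain a contradiction by finding one leaf that contains whole blocks of two tubes with opposite exits.

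\paragraph{A large ellipsoid inside a leaf.} Suppose the tree has $L\le cn^2$ leaves, for a small constant $c$. Intersect the leaves with the cube $[0,n]^d$. Let $Y$ be the set of points all of whose coordinates lie in the middle halves of even stripes. It occupies a fraction $4^{-d}$ of the cube. Put $\gamma=4^{-d}/(2d+2)$.

Leaves of volume below $\gamma n^d/L$ cover at most a fraction $\gamma$ of the cube. Let $A$ be the closure of any other leaf. By John's theorem \cite{John}, there are a point $o$ and an origin-centered ellipsoid $E_0$ with $o+E_0\subseteq A\subseteq o+dE_0$. Shrinking $A$ about $o$ by the factor $1-\gamma$ loses at most a fraction $d\gamma$ of its volume. Since $(d+1)\gamma<4^{-d}$, some point $p\in Y$ lies in one of the shrunken leaves. For that leaf, convexity gives $p+E\subseteq A$, where $E=\gamma E_0$.

Let $r_1\le\dots\le r_d$ be the semi-axes of $E$. Their product is $\Omega(n^d/L)$ and each is at most $\sqrt d\,n$. Hence $r_t^t\ge r_1\cdots r_t=\Omega(n^t/L)$ for every $t$. Since $n^{1-2/s}\ge B$, a small enough $c$ ensures
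\begin{equation}\label{eq:axes}
r_1\ge10d^2/n,\qquad r_2\ge10d^2,\qquad r_s\ge10d^2B .
\end{equation}
Let $\nu$ be the direction of the shortest axis, and choose $j$ to maximize $|\nu_j|$.

\paragraph{Moving to the right stripes.} Let $U$ be the space of vectors that lie in the span of axes $s,\dots,d$ and vanish on $J_j$. Its dimension is at least $d-|J_j|-(s-1)$, which is positive by \eqref{eq:design}. Write a basis of $U$ as the columns of a matrix. Let $I$ be a set of $\dim U$ rows whose determinant has the largest absolute value. Then $I\cap J_j=\emptyset$, and at most $s-1$ indices lie outside $I\cup J_j$.

By Cramer's rule, $U$ has a basis that restricts to the identity matrix on $I$ and has all entries in $[-1,1]$. Let $\xi$ be $B$ times the sum of this basis. Then $\xi_l=B$ on $I$, $\xi_l=0$ on $J_j$, and $\|\xi\|_2\le d^{3/2}B$. By \eqref{eq:axes}, $\xi\in E/3$.

The coordinates of $p+\xi$ in $J_j$ lie in the middle halves of even stripes, and those in $I$ lie in the middle halves of odd stripes. By \eqref{eq:design}, $I$ meets $J_i\setminus\{j\}$ for every $i\ne j$.

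\paragraph{Moving to two tubes.} Round down every coordinate of $p+\xi$ other than $j$. Adjust coordinate $j$ so that the displacement is orthogonal to $\nu$. Obtain a second point in the same way, but with coordinate $j^+$ larger by one. By the choice of $j$, both displacements have norm at most $2d$, so by \eqref{eq:axes} they lie in $E/3$.

Both points thus lie in $p+\frac23E$. The ball of radius $r_1/3>2\sqrt d/n$ around each is contained in $A$, and in particular in the cube. For $B>4$, the rounding does not change the stripe of any coordinate in $(I\cup J_j)\setminus\{j\}$. So after rounding coordinate $j$ to a multiple of $1/n$, the two points are positions in tubes along $j$. Their blocks lie in the interior of $A$, hence in the leaf. The two tubes differ in the parity of $y_{j^+}$ and have opposite exits, which is the desired contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:limits}(b)}

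Let $n=\lfloor k/8d\rfloor$ and $T=\{4\cdot3^t:1\le t\le n\}$. Use $2d$ obstacles to seal the box
\[
z_1\in[0,2],\qquad z_2\in[4,2d],\qquad z_j\in[0,4\cdot3^{n+1}]\quad(j\ge3).
\]
The level $z_1=2$ is free and contains the goal. On levels $0$ and $1$, place a \emph{fence} at each value $z_j\in T\pm1$, for every $j\ge3$. On level $1$, also block the states that satisfy any of the following:
\begin{itemize}
\item $z_2$ is odd;
\item $z_2=4$ and $z_j\notin T$ for some $j\ge3$;
\item $z_2=2j$ and $z_j\in T$, for some $j\ge3$.
\end{itemize}
This uses at most $2d+(d-2)(4n+2)\le k$ obstacles. Every free state of level $0$ is solvable. It can cross level $1$ at $z_2=4$ if all of $z_3,\dots,z_d$ lie in $T$, and at $z_2=2j$ if $z_j\notin T$.

Fix $t\in T^{d-2}$, and start in $\cM_N$ from a block of level $0$ whose last coordinates are $t$. The fences keep these block coordinates fixed until level $2$ is reached, so the agent must cross at $z_2=4$. Hence the block of $(0,4,t)$ contains a state $x^t$ with first coordinate $(N-1)/2$ at which the policy takes $+e_1$.

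Suppose there are fewer than $2^{-d}n^{d-2}$ leaves. Then two states $x^t,x^{t'}$ with $t\ne t'$ lie in one leaf and agree modulo $2$. Their midpoint $x$ is a state in the same leaf. It has first coordinate $(N-1)/2$ and belongs to the block of $(0,4,(t+t')/2)$.

Every entry of $(t+t')/2$ is even, so $x$ is not in a fence and is solvable. The average of two distinct elements of $T$ lies strictly between the larger one and its predecessor, so some entry is not in $T$. The action $+e_1$ is therefore blocked at $x$, and the agent stays there forever. This contradiction, together with $n\ge k/16d$, proves the bound. \qed

\end{document}
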